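# Instability Windows of Feedback Nash Equilibria in Scalar Discounted N-Player Linear Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a scalar discounted linear quadratic game, a linear feedback Nash equilibrium (FNE) can have finite cost without stabilizing the state. Cavalagli, Bemporad and Zanon found a threshold on the discount factor above which all FNE are stable. We show that no threshold can make their condition exact. With the plant and the $N$ cost weights fixed, the discount factors admitting a non-stabilizing FNE can form $2^{N^{1-o(1)}}$ disjoint intervals, and they never form more than $(N+3)2^{N-1}$. Deciding whether all FNE are stable is coNP-hard at every fixed rational discount factor in $(0,1)$. Deciding whether a given interval contains a discount factor with this property is $\Sigma_2^p$-hard. Our examples use exponentially fine data and lie very close to the known threshold. Closeness is necessary: at a fixed relative distance from the threshold, the number of intervals is polynomial in $N$. Symmetric games have at most one interval, which we give in closed form.

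**Index Terms.** Linear quadratic games, feedback Nash equilibrium, discounting, stability, computational complexity

## I. Introduction

Scalar linear quadratic (LQ) games are the simplest dynamic games with many feedback Nash equilibria (FNE). Their equilibria have been characterized in continuous time [2], and in discrete time for two players [3] and for $N$ players [4]. Cavalagli, Bemporad and Zanon [1] observed that a discount factor $\gamma<1$ raises a further question, since an FNE with finite costs may let the state diverge. They proved that all FNE are stable when the largest state-to-control weight ratio $\bar\sigma$ satisfies

$$\bar\sigma>\frac{(1-\gamma)^2}{4\gamma^2},\tag{1}$$

and noted that (1) is not necessary. In their seven-player experiment, non-stabilizing FNE occur for small $\gamma$ and disappear as $\gamma$ grows. It is natural to try to sharpen (1) to an exact critical discount factor, or at least to an efficient exact test.

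For a single controller, stability for $\gamma$ near one is established in [5]. The closest negative result that we know is the two-state regulator in [6, Example 1], which loses and then regains stability as $\gamma$ increases. With a scalar state and one player, even this cannot happen (Proposition 4.1).

We show that strategic interaction changes the picture, although the state remains scalar. Our main construction, Theorem 3.2, makes stability along a grid of discount factors follow the truth table of an arbitrary Boolean circuit. It yields games in which the property "all FNE are stable" is lost and regained $2^{N^{1-o(1)}}$ times, which is optimal up to the $o(1)$ term (Theorem 3.5). Testing the property is coNP-hard, and choosing $\gamma$ in a prescribed range to enforce it is $\Sigma_2^p$-hard (Theorem 3.6). In contrast, the existence of *some* stable FNE is monotone in $\gamma$. Section IV gives two settings in which (1) can be replaced by a tractable exact condition.

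We use the branch parametrization of [1], [4]. The construction is inspired by Carstensen's parametric 0–1 programs with $2^{\Omega(\sqrt m)}$ breakpoints in $m$ variables [7], and by the use of the points $(n,n^2)$ in projections of 0/1 polytopes [8]. Finding a gap among subset sums is known to be $\Sigma_2^p$-complete [9]. The difficulty here is that each player has only one relevant parameter, and that exponentially many branches must each cross the stability boundary and return, in disjoint ranges of $\gamma$.

*Notation.* We write $[m]=\{1,\dots,m\}$, and $\mathbf 1$ for the all-ones vector. The number of times $\log_2$ must be applied to $N$ to reach a value at most $1$ is $\log^*N$. The distance to the empty set is $+\infty$. Rational inputs are encoded in binary.

## II. Problem Statement

As in [1], the dynamics and costs are

$$x_{t+1}=ax_t+\sum_{i=1}^N u_{i,t},\qquad J_i=\sum_{t\ge0}\gamma^t r_i\left(\sigma_ix_t^2+u_{i,t}^2\right),$$

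with $\sigma_i,r_i>0$ and $\gamma\in(0,1]$. Strategies are linear, $u_{i,t}=k_ix_t$, and $a_{\rm cl}=a+\sum_ik_i$. For $x_0\ne0$,

$$J_i=r_ix_0^2\,\frac{\sigma_i+k_i^2}{1-\gamma a_{\rm cl}^2}$$

if $\gamma a_{\rm cl}^2<1$, and $J_i=\infty$ otherwise. A vector $k$ is an FNE if each $k_i$ minimizes $J_i$ given the other gains. Every FNE has finite costs, since any player can make $a_{\rm cl}=0$. Following [1] we exclude $a=0$, and by the symmetry $(a,k)\mapsto(-a,-k)$ we take $a>0$.

**Definition 2.1.** An FNE is *stable* if $|a_{\rm cl}|<1$ and *diverging* if $|a_{\rm cl}|>1$. For fixed $(a,\sigma)$, a discount factor is *safe* if all FNE are stable. An *instability window* is a connected component of the set of unsafe discount factors.

We use the decreasing change of variable $\theta=(1-\gamma)/(2\gamma)$, and call $\theta$ safe when $\gamma$ is. Number the players so that $\sigma_1=\bar\sigma$, and put $s=\sqrt{\bar\sigma}$. Condition (1) then reads $\theta<s$. For $y\ge s$ and $\epsilon\in\{-1,1\}^N$, define

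$$w_i(y)=\sqrt{y^2-\sigma_i},\qquad z(y,\theta)=\sqrt{y^2+1+2\theta}-y,$$

$$G_\epsilon(y)=Ny+\sum_{i=1}^N\epsilon_iw_i(y),\qquad F_\epsilon(y,\theta)=G_\epsilon(y)+z(y,\theta).$$

We call $F_\epsilon$ a *branch*. The next lemma restates the parametrization of [1], [4] in these coordinates.

**Lemma 2.2.** A vector $k$ is an FNE if and only if $k_i=-y-\epsilon_iw_i(y)$ for all $i$, for some $\epsilon$ and some $y\ge s$ with $F_\epsilon(y,\theta)=a$. In that case $a_{\rm cl}=z(y,\theta)$. The FNE is stable if and only if $y>\theta$, and diverging if and only if $y<\theta$.

*Proof.* Write $z=a_{\rm cl}$ and suppose $\gamma z^2<1$. If $(\sigma_i+k_i^2)/(1-\gamma z^2)$ is stationary in $k_i$ with value $v$, then the convex function $\sigma_i+k_i^2-v(1-\gamma z^2)$ vanishes there together with its derivative. It is therefore nonnegative, so every stationary point is a best response. The equilibrium conditions are thus

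$$\gamma z(\sigma_i+k_i^2)+k_i(1-\gamma z^2)=0,\qquad i\in[N].$$

If $z=0$, they give $k=0$ and $a=0$, which is excluded. With $y=(1-\gamma z^2)/(2\gamma z)$ they become $k_i^2+2yk_i+\sigma_i=0$. Hence $z$, $y$ and all $-k_i$ have the same sign, which is positive because $a=z-\sum_ik_i$. Solving these quadratics and $z^2+2yz=1+2\theta$ gives the stated formulas, and the steps are reversible. The last claim follows from $(z-1)(z+1+2y)=2(\theta-y)$. ∎

The function $z$ is strictly decreasing in $y$ and strictly increasing in $\theta$. For $y\le\theta$ we have $1\le z\le1+\theta-y$, so the last identity gives

$$\frac{\theta-y}{1+\theta}\le z(y,\theta)-1\le\theta-y.\tag{2}$$

Safety also matters for equilibrium selection. The equations above give $\sum_iJ_i/r_i=x_0^2(a/a_{\rm cl}-1)/\gamma$ at every FNE. Hence $\gamma$ is safe exactly when the FNE of least total normalized cost are stable.

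For $\theta\ge s$ and a sign vector $\delta=(\delta_2,\dots,\delta_N)$, let

$$L_\delta(\theta)=\min_{s\le y\le\theta}F_{(-1,\delta)}(y,\theta),\qquad H_\delta(\theta)=\max_{s\le y\le\theta}F_{(1,\delta)}(y,\theta),$$

$$C_\delta(\theta)=1+N\theta+\sum_{i\ge2}\delta_iw_i(\theta).$$

**Lemma 2.3.** A value $\theta$ is unsafe if and only if $\theta\ge s$ and $a\in[L_\delta(\theta),H_\delta(\theta)]$ for some $\delta$. This interval contains $C_\delta(\theta)\pm w_1(\theta)$. If $|a-C_\delta(\theta)|<w_1(\theta)$, there is a diverging FNE.

*Proof.* We have $F_{(-1,\delta)}\le F_{(1,\delta)}$, with equality at $y=s$. The union of their ranges on $[s,\theta]$ is therefore $[L_\delta,H_\delta]$. Their values at $y=\theta$ are $C_\delta\mp w_1$, so any value strictly between these is attained at some $y<\theta$. Apply Lemma 2.2. ∎

Before studying safety, we record that the weaker requirement of having one stable FNE is monotone.

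**Proposition 2.4.** If a stable FNE exists at $\gamma$, then one exists at every $\gamma'\in(\gamma,1]$.

*Proof.* As $y\to\infty$, the branch $F_{-\mathbf 1}$ tends to $0$ and every other branch tends to $\infty$. Since $F_{-\mathbf 1}$ meets $F_{(1,-\mathbf 1)}$ at $y=s$, an FNE always exists. This settles the case $\theta'<s$.

Now let $s\le\theta'<\theta<y$ and $F_\epsilon(y,\theta)=a$, so that $F_\epsilon(y,\theta')<a$. If $\epsilon\neq-\mathbf 1$, then $F_\epsilon(\cdot,\theta')=a$ has a root beyond $y$. If $\epsilon=-\mathbf 1$, then $G_\epsilon$ is decreasing, so $F_\epsilon(\theta',\theta')=G_\epsilon(\theta')+1>a$ and there is a root in $(\theta',y)$. ∎

## III. The General Setting

We encode sets of integers by subset sum instances whose solutions carry both a number and its square.

**Definition 3.1.** A *square system* of length $m$ consists of $c_0\in\mathbb Z$, $c\in\mathbb Z_{>0}^m$ and $p,q\in\mathbb Z^m$ such that every solution $b\in\{0,1\}^m$ of $c^\top b=c_0$ satisfies $q^\top b=(p^\top b)^2$. Its *value set* $E$ is the set of numbers $p^\top b$ over all solutions $b$.

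**Theorem 3.2 (Realization).** Fix a rational $\vartheta>0$. There is a constant $B_0$ with the following property. Given a square system with value set $E$ and an integer

$$B\ge\max\{B_0,\ 4^m,\ |c_0|+\|c\|_1+\|p\|_1+\|q\|_1\},$$

one can compute, in time polynomial in $\log B$, rational game data $(a,\sigma)$ with $N=2m+3$ players and rationals $\tau,\omega>0$ such that the following holds. For every real $\nu$ with $|\nu|\le2B$, the value $\theta=\sqrt{\tau+\omega\nu}$ satisfies $|\theta^2-\vartheta^2|\le1/B$, and:

1. if $\operatorname{dist}(\nu,E)\le1/2$, the game has a diverging FNE at $\theta$;
2. if $\operatorname{dist}(\nu,E)\ge1$, then $\theta$ is safe.

In the construction, three players create a parabolic dip in the branches. Each bit $b_j$ is represented by two further players, who are forced to take the same sign. A solution $b$ tilts the parabola in proportion to $p^\top b$. This moves the dip, but also deepens it by a quadratic amount, which we cancel using $q^\top b$.

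*Proof.* Put $\lambda=1/B$ and $h=\lambda^{20}$. Constants in $O(\cdot)$ depend only on $\vartheta$, and $B_0$ is taken large in terms of them. Note that $N=O(\lambda^{-1})$.

*Step 1: the game.* We set $\sigma_i=\vartheta^2-v_i^2$ for numbers $v_i\in(0,\vartheta)$, starting with

$$v_1=h,\qquad v_2=v_3=2h.$$

For $j\in[m]$, let

$$\mu_j=\lambda^{-3}c_j-\tfrac3{16}\lambda p_j\in[\lambda^{-3}/2,\ 2\lambda^{-4}].$$

On $(0,\lambda^2c_j/2]$, the function $1/\rho+1/(\lambda^2c_j-\rho)$ lies between $1/\rho$ and $2/\rho$, and decreases from $\infty$ to a value at most $4\lambda^{-2}$. It therefore equals $\mu_j$ at a unique point $\rho_j^*$, and $\lambda^4/2\le\rho_j^*\le4\lambda^3$. By bisection, find

$$\rho_j\in\lambda^{17}(\mathbb Z+4^{-j})\quad\text{with}\quad|\rho_j-\rho_j^*|\le\lambda^{17}.\tag{3}$$

Define

$$T=\lambda^2(2c_0-\mathbf 1^\top c),\qquad X_0=-\frac83\left(\frac N\vartheta+\lambda^{-5}T+\frac3{16}\lambda\mathbf 1^\top p\right),$$

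$$\alpha_j=\tfrac3{64}\left(2\lambda X_0p_j+\lambda^2q_j\right).$$

Then $T=O(\lambda)$, while $X_0$ and $\|\alpha\|_1$ are $O(\lambda^{-4})$. The $j$th pair of players has

$$v_{2j+2}=\rho_j,\qquad v_{2j+3}=\lambda^2c_j-\rho_j+h^3\alpha_j.$$

These two numbers lie in $[\lambda^4/4,2\lambda]$, and within $2\lambda^{17}$ of $\rho_j^*$ and $\lambda^2c_j-\rho_j^*$ respectively. Hence

$$\frac1{v_{2j+2}}+\frac1{v_{2j+3}}=\mu_j+O(\lambda^9).\tag{4}$$

Finally, set

$$a=1+N\vartheta+3h+T-h^3\left[\mathbf 1^\top\alpha+\tfrac3{32}\left(X_0^2-\tfrac12\lambda^2\right)\right],$$

$$\tau=\vartheta^2+h^3X_0,\qquad\omega=h^3\lambda.$$

The numbers $a,\sigma_i,\tau,\omega$ are positive rationals computable in polynomial time, and $s^2=\sigma_1=\vartheta^2-h^2$.

Fix $|\nu|\le2B$. Then $\theta^2-\vartheta^2=O(h^3\lambda^{-4})$, which is less than $h^2$ in modulus. Thus $\theta>s$, and every $y\in[s,\theta]$ satisfies

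$$y^2=\vartheta^2+h^2\xi\quad\text{with }|\xi|\le1.$$

By Lemma 2.2, it remains to decide which branches take the value $a$ on $[s,\theta]$.

*Step 2: only solutions of the square system matter.* Let $e_j=\epsilon_{2j+2}$ and $e_j'=\epsilon_{2j+3}$. For $i\ge4$ we have $w_i(y)=v_i+O(h^2\lambda^{-4})$. Also $y=\vartheta+O(h^2)$, and $z=1+O(h^2)$ by (2). Therefore

$$F_\epsilon(y,\theta)-a=R_\epsilon+h\left[\epsilon_1\sqrt{1+\xi}+(\epsilon_2+\epsilon_3)\sqrt{4+\xi}-3+O(\lambda^{15})\right],\tag{5}$$

where

$$R_\epsilon=\lambda^2c^\top e'-T+\sum_{j=1}^m(e_j-e_j')\rho_j.$$

The bracket in (5) has modulus below $10$.

Suppose $e\ne e'$. By (3), $\lambda^{-17}R_\epsilon$ is congruent modulo $1$ to $\sum_j(e_j-e'_j)4^{-j}$. This sum is a multiple of $4^{-m}$ of modulus below $2/3$. It is nonzero because its first nonzero term dominates the rest. Hence

$$|R_\epsilon|\ge4^{-m}\lambda^{17}\ge\lambda^{18}>10h,$$

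and there is no root.

Suppose instead $e=e'=2b-\mathbf 1$. Then $R_\epsilon=2\lambda^2(c^\top b-c_0)$, so a root requires $c^\top b=c_0$. In that case $R_\epsilon=0$, and the bracket is negative unless $\epsilon_2=\epsilon_3=1$.

The only remaining branches are thus $(\pm1,\delta(b))$, where $b$ is a solution and $\delta(b)$ gives sign $+1$ to players $2$ and $3$ and sign $2b_j-1$ to pair $j$.

*Step 3: the shape of the remaining branches.* Fix a solution $b$. Let $n=p^\top b$, $\epsilon=(-1,\delta(b))$ and $D(y)=G_\epsilon(y)+1-a$, so that

$$F_\epsilon(y,\theta)-a=D(y)+z(y,\theta)-1.\tag{6}$$

Since $q^\top b=n^2$, we have $2\alpha^\top b=\frac3{32}(2\lambda X_0n+\lambda^2n^2)$. Moreover, $\sum_{i\ge4}\epsilon_iv_i=T+h^3(2\alpha^\top b-\mathbf 1^\top\alpha)$. The choice of $a$ then gives

$$1+N\vartheta+3h+\sum_{i\ge4}\epsilon_iv_i-a=\tfrac3{32}h^3\left[(X_0+\lambda n)^2-\tfrac12\lambda^2\right].\tag{7}$$

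By (4) and the choice of $X_0$,

$$M:=\frac N\vartheta+\sum_{i\ge4}\frac{\epsilon_i}{v_i}=-\tfrac3{16}(X_0+\lambda n)+O(\lambda^8).\tag{8}$$

The first three players contribute $-w_1+w_2+w_3=h(3+\varphi(\xi))$, where

$$\varphi(\xi)=2\sqrt{4+\xi}-\sqrt{1+\xi}-3=\frac{3\xi^2}{(1+\sqrt{1+\xi})^2\,(2\sqrt{4+\xi}+\sqrt{1+\xi}+3)}.$$

On $[-1,1]$ this gives $\varphi(\xi)\ge\xi^2/20$ and $\varphi(\xi)=\frac3{32}\xi^2+O(|\xi|^3)$.

Put $\xi=hX$, so that $y^2=\vartheta^2+h^3X$. Expand $y$, and $w_i(y)$ for $i\ge4$, using

$$\sqrt{v^2+h^3X}=v+\frac{h^3X}{2v}+O(h^6X^2v^{-3}).$$

Together with (7), this yields

$$\frac{D(y)}{h^3}=\frac{\varphi(hX)}{h^2}+\frac{MX}2+\tfrac3{32}\left[(X_0+\lambda n)^2-\tfrac12\lambda^2\right]+O(h^3\lambda^{-13}X^2).\tag{9}$$

If $|X|\ge\lambda^{-5}$, then $M=O(\lambda^{-4})$ shows that the right side is at least $X^2(1/20-O(\lambda))>0$. In particular $D(s)>0$, since $y=s$ corresponds to $X=-1/h$.

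If $|X|\le\lambda^{-5}$, the cubic term of $\varphi$ contributes $O(\lambda^5)$ to (9), and the error in (8) contributes $O(\lambda^3)$. Write $X=X_0+\lambda\nu'$, that is, $y^2=\tau+\omega\nu'$. Completing the square gives

$$D(y)=\tfrac3{32}h^3\lambda^2\left[(\nu'-n)^2-\tfrac12+O(\lambda)\right].\tag{10}$$

This case includes $y=\theta$, where $\nu'=\nu$.

*Step 4: conclusion.* Suppose $|\nu-n|\le1/2$ for some solution $b$. By (6) and (10), $F_\epsilon(\theta,\theta)<a$. Since $D(s)>0$, we also have $F_\epsilon(s,\theta)>a$. There is a root in $(s,\theta)$, and it gives a diverging FNE.

Suppose $|\nu-n|\ge1$ for every solution $b$. We claim that (6) is positive on $[s,\theta]$. By (2), this is clear where $D(y)>0$. If $D(y)\le0$, then (10) applies and gives $|\nu'-n|\le3/4$ and $D(y)\ge-h^3\lambda^2$. As $\nu'\le\nu$, it follows that $\nu-\nu'\ge1/4$. By (2),

$$z(y,\theta)-1\ge\frac{\theta^2-y^2}{2\theta(1+\theta)}\ge\frac{h^3\lambda}{8\theta(1+\theta)}>h^3\lambda^2,$$

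which proves the claim. Since $F_{(1,\delta(b))}\ge F_{(-1,\delta(b))}$, no branch takes the value $a$ on $[s,\theta]$. Thus $\theta$ is safe. ∎

To apply the theorem we need short square systems. Let $\mathcal C(n,n')$ be a circuit of NAND gates whose inputs are the $d\ge2$ bits of an integer $n$ and a possibly empty string $n'$ of auxiliary bits. Let $g$ be the total number of gates and auxiliary bits, and put

$$E_{\mathcal C}=\{n\in\{0,\dots,2^d-1\}:\ \mathcal C(n,n')=1\text{ for some }n'\}.$$

**Lemma 3.3.** A square system with value set $E_{\mathcal C}$ and length $O(g)+d\,2^{O(\log^*d)}$ can be computed in polynomial time.

*Proof.* See Appendix A. ∎

Combining the two results gives a single game, with $O(g)+d\,2^{O(\log^*d)}$ players, in which $\sqrt{\tau+\omega n}$ is unsafe exactly when $n\in E_{\mathcal C}$, for $n=0,\dots,2^d-1$. The next lemma limits how complicated the unsafe set can be.

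**Lemma 3.4.** For any $\delta,\delta'$, the set $\{\theta\ge s:L_\delta(\theta)\le a\le H_{\delta'}(\theta)\}$ has at most $N+3$ connected components.

*Proof.* The functions $L_\delta$ and $H_{\delta'}$ are continuous, so each component has a least element $\theta$. With $\epsilon=(-1,\delta)$, we claim that

$$\theta=s,\qquad\text{or}\qquad H_{\delta'}(\theta)=a,\qquad\text{or}\qquad G_\epsilon(\theta)=a-1.$$

Suppose none of these holds. Since $L_\delta(\theta)\le a$ and $F_\epsilon(\theta,\theta)\neq a$, some $y\in[s,\theta)$ has $F_\epsilon(y,\theta)\le a$. For all $\theta'<\theta$ sufficiently close to $\theta$, we then have

$$L_\delta(\theta')\le F_\epsilon(y,\theta')<a<H_{\delta'}(\theta'),$$

contradicting minimality.

The second equation has at most one solution, because $H_{\delta'}$ is strictly increasing. For the third, note that for $y>s$,

$$\frac{G_\epsilon'(y)}y=\int_0^\infty e^{-y^2x}\Big(N+\sum_i\epsilon_ie^{\sigma_ix}\Big)\frac{dx}{\sqrt{\pi x}}.$$

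We use two forms of Descartes' rule [10, Part V, Ch. 1]. A nonzero real exponential sum with at most $N+1$ terms has at most $N$ real zeros. The Laplace transform of a nonzero function has no more real zeros, in its interval of convergence, than the function has sign changes. Hence $G_\epsilon'$ has at most $N$ zeros, and by Rolle's theorem the third equation has at most $N+1$ solutions. ∎

**Theorem 3.5 (Number of windows).** Let $W(N)$ be the largest number of instability windows of a game with at most $N$ players. There is an absolute constant $\kappa$ such that, for all large $N$,

$$2^{N/\kappa^{\log^*N}}\le W(N)\le(N+3)\,2^{N-1}.$$

The windows in the lower bound can be placed inside any prescribed open subinterval of $(0,1)$, and each contains a discount factor with a diverging FNE.

*Proof.* The upper bound follows from Lemma 2.3 and Lemma 3.4 with $\delta'=\delta$.

For the lower bound, apply Lemma 3.3 to the one-gate circuit that accepts the even $d$-bit integers. Apply Theorem 3.2 with $\vartheta$ corresponding to a rational point of the prescribed interval, and with $B\ge2^d$ so large that all resulting discount factors lie in that interval. Among $\nu=-1,0,\dots,2^d-1$, the even values give diverging FNE and the odd values are safe. This produces at least $2^{d-1}$ windows with $d\,2^{O(\log^*d)}$ players. Take the largest $d$ for which the number of players is at most $N$. ∎

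Allowing a general algorithm in place of a threshold does not give an efficient exact condition either, unless $\mathrm P=\mathrm{NP}$.

**Theorem 3.6 (Complexity).**

1. For each fixed rational $\gamma\in(0,1)$, it is coNP-hard to decide, given rational $(a,\sigma)$, whether $\gamma$ is safe.
2. It is $\Sigma_2^p$-hard to decide, given rational $(a,\sigma)$ and rationals $0<\gamma_-<\gamma_+<1$, whether $[\gamma_-,\gamma_+]$ contains a safe discount factor.

*Proof.* For part 1, we reduce from the NP-complete subset sum problem [11]: given positive integers $c_0,\dots,c_m$, is $c^\top b=c_0$ for some $b\in\{0,1\}^m$? Take an integer $B\ge c_0+\|c\|_1$ that is large in terms of $\theta$, and let $\lambda=1/B$. Set $N=m+1$ and

$$\sigma_1=\theta^2-\lambda^8,\qquad\sigma_{j+1}=\theta^2-\lambda^4c_j^2,\qquad a=1+N\theta+\lambda^2(2c_0-\mathbf 1^\top c).$$

For $\delta=2b-\mathbf 1$ we have $C_\delta(\theta)-a=2\lambda^2(c^\top b-c_0)$. If $b$ is a solution, Lemma 2.3 gives a diverging FNE.

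On $[s,\theta]$, each of $y$, $z$ and the $w_i$ varies by at most $\lambda^4$, and $w_1\le\lambda^4$. Hence $F_{(\pm1,\delta)}=C_\delta(\theta)+O(\lambda^3)$ there. If there is no solution, then $|C_\delta(\theta)-a|\ge2\lambda^2$ for every $\delta$, so $\gamma$ is safe.

For part 2, deciding whether some $n$ satisfies $\mathcal C(n,n')=0$ for all $n'$ is $\Sigma_2^p$-complete [12]. Apply Lemma 3.3 and Theorem 3.2 with $\vartheta=1$ and $B\ge2^d$. By bisection, find rational $\gamma_+$ and $\gamma_-$ whose coordinates $\nu$ lie in $[-\frac12,0]$ and $[2^d-1,2^d-\frac12]$ respectively.

If $E_{\mathcal C}$ contains every $d$-bit integer, each $\nu$ in the resulting range is within $1/2$ of $E_{\mathcal C}$, so no point of $[\gamma_-,\gamma_+]$ is safe. If $E_{\mathcal C}$ omits $n$, then $\nu=n$ is safe. ∎

## IV. The Symmetric and Fixed-Margin Settings

The games of Section III have heterogeneous players and violate (1) by an exponentially small amount. Their windows are exponentially narrow, and the divergence is slow. We now show that neither heterogeneity nor closeness to the threshold can be dropped.

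**Proposition 4.1.** Suppose $\sigma_i=\sigma$ for all $i$. Then $\gamma$ is unsafe if and only if

$$a>1\qquad\text{and}\qquad\frac1\gamma\ge1+\frac{a-1}N+\frac{N\sigma}{a-1}.$$

In particular, there is at most one instability window.

*Proof.* All branches meet at $y=s$ and lie between $F_{-\mathbf 1}$ and $F_{\mathbf 1}$. The former decreases in $y$, and the latter increases because $\partial z/\partial y>-1$. The values of all branches on $[s,\theta]$ therefore fill the interval with endpoints $1+N\theta\pm N\sqrt{\theta^2-\sigma}$. Thus $\theta$ is unsafe exactly when

$$(a-1-N\theta)^2\le N^2(\theta^2-\sigma).$$

This is equivalent to $(a-1)^2+N^2\sigma\le2N\theta(a-1)$, and $2\theta=1/\gamma-1$. ∎

The symmetric algorithm of [1] only needs the number of players taking each sign. When (1) fails by a fixed margin, a similar reduction decides safety for arbitrary weights.

**Theorem 4.2.** Fix $\eta\in(0,1)$ and consider the discount factors with

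$$\bar\sigma\le(1-\eta)\frac{(1-\gamma)^2}{4\gamma^2}.\tag{11}$$

There is an explicit list of at most $N^{1/\sqrt\eta}$ pairs $(\delta^-,\delta^+)$, depending only on $\sigma$ and $\eta$, such that a discount factor satisfying (11) is unsafe if and only if

$$L_{\delta^-}(\theta)\le a\le H_{\delta^+}(\theta)$$

for a listed pair. At most $(N+3)N^{1/\sqrt\eta}$ windows meet the range (11).

*Proof.* Condition (11) reads $\theta\ge\theta_\eta:=s/\sqrt{1-\eta}$. Group the players $i\ge2$ by the integer part of $w_i(\theta_\eta)/w_1(\theta_\eta)$. This ratio lies in $[1,1/\sqrt\eta)$, so there are at most $1/\sqrt\eta$ groups. Within a group,

$$|w_i(\theta)-w_j(\theta)|=\frac{|\sigma_i-\sigma_j|}{w_i(\theta)+w_j(\theta)}\le w_1(\theta)$$

holds at $\theta_\eta$, and hence for all $\theta\ge\theta_\eta$ by monotonicity.

Let the *type* of $\delta$ record its number of plus signs in each group. There are at most $N^{1/\sqrt\eta}$ types. Two vectors of the same type are connected by exchanges of signs within groups. Each exchange moves $C_\delta(\theta)$ by at most $2w_1(\theta)$, so by Lemma 2.3 the corresponding intervals $[L_\delta,H_\delta]$ intersect. Their union over one type is therefore an interval.

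Let $\delta^-$ put the plus signs of each group on its largest $\sigma_i$, and let $\delta^+$ put them on its smallest $\sigma_i$. For every $y$, these choices respectively minimize and maximize $\sum_{i\ge2}\delta_iw_i(y)$ within the type. The union is thus $[L_{\delta^-},H_{\delta^+}]$. Lemmas 2.3 and 3.4 complete the proof. ∎

## V. Numerical Example

Several windows already occur with two players and ordinary parameter values. Let

$$a=1.32,\qquad\sigma_1=10^{-2},\qquad\sigma_2=10^{-4}.$$

Then $s=0.1$, and $0<y-w_2(y)<10^{-3}$ for $y\ge s$. Condition (1) shows that every $\gamma>5/6$ is safe.

At $\gamma=4/5$ we have $\theta=1/8$, $w_1(\theta)=0.075$ and $C_{+1}\in(1.374,1.375)$. Lemma 2.3 gives a diverging FNE.

At $\gamma=3/4$ we have $\theta=1/6$ and $w_1(\theta)=2/15$. Using $2y-w_1(y)\ge\sqrt3\,s$, we obtain on $[s,\theta]$

$$F_{(1,-1)}=\sqrt{y^2+\tfrac43}+(y-w_2)+w_1\le\tfrac76+0.001+\tfrac2{15}=1.301,$$

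$$F_{(-1,1)}=\sqrt{y^2+\tfrac43}+(2y-w_1)-(y-w_2)\ge1.159+0.173-0.001=1.331.$$

Hence $H_{-1}<a<L_{+1}$, and all FNE are stable.

At $\gamma=1/2$ we have $\theta=1/2$, $w_1(\theta)>0.48$ and $C_{-1}\in(1.5,1.501)$, so there is again a diverging FNE.

The game therefore has at least two windows. Raising the discount factor from $0.75$ to $0.8$ makes its least costly equilibrium, in the normalized sense of Section II, diverge.

## VI. Conclusions

The stability condition of [1] can be replaced by an exact threshold for symmetric games, and by polynomially many scalar optimizations when it fails by a fixed margin. In general, an exact description can require $2^{N^{1-o(1)}}$ intervals of discount factors, and no polynomial-time exact test exists unless $\mathrm P=\mathrm{NP}$. We do not know whether $W(N)=2^{\Theta(N)}$. By Theorem 3.2, this would follow from a square system of length $O(d)$ whose value set is the set of even $d$-bit integers.

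## Appendix

### A. Proof of Lemma 3.3

All unknowns below take values in $\{0,1\}$, and nonnegative integers are represented by their bits.

*Squaring.* We construct a system $\mathcal S_d$ of integer linear equations. Its unknowns include a $d$-bit integer $n$ and a $2d$-bit integer $Q$, and a pair $(n,Q)$ extends to a solution if and only if $Q=n^2$. We apply the Chinese remainder theorem recursively, in the spirit of the finite field multiplication algorithms of [13].

For $d$ at most a large constant, use indicator unknowns $\chi_r$, $0\le r<2^d$, with

$$\sum_r\chi_r=1,\qquad n=\sum_rr\chi_r,\qquad Q=\sum_rr^2\chi_r.$$

For larger $d$, let $\ell=\lceil2\log_2d\rceil$ and $J=\lceil2d/(\ell-1)\rceil$. By Chebyshev's estimate, the interval $(2^{\ell-1},2^\ell)$ contains $\Omega(d^2/\log d)$ primes. Choose $J$ of them, $\pi_1,\dots,\pi_J$. Their product $P$ is at least $2^{2d}$. Let $P_j\in[0,P)$ be congruent to $1$ modulo $\pi_j$ and to $0$ modulo the other chosen primes.

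Take $J$ disjoint copies of $\mathcal S_\ell$, with distinguished integers $(n_j,Q_j)$. Introduce two $3\ell$-bit integers $\beta,\beta'$, and add the equations

$$n+P\beta=\sum_jP_jn_j,\qquad Q+P\beta'=\sum_jP_jQ_j.$$

In any solution, $Q\equiv Q_j=n_j^2\equiv n^2$ modulo every $\pi_j$. Since $Q$ and $n^2$ lie in $[0,P)$, they are equal.

Conversely, given $Q=n^2$, take $n_j=n\bmod\pi_j$ and $Q_j=n_j^2$. The two right sides then have remainders $n$ and $Q$ modulo $P$. Their quotients are nonnegative and below $J2^{2\ell}\le2^{3\ell}$, so they are admissible values of $\beta$ and $\beta'$.

The number $V(d)$ of unknowns satisfies $V(d)\le3d+6\ell+JV(\ell)$. For large $d$ this gives

$$\frac{V(d)}d\le4+3\,\frac{V(\ell)}\ell.$$

The recursion has depth $O(\log^*d)$, so $V(d)\le d\,2^{O(\log^*d)}$. The primes are below $2d^2$ and the coefficients have $O(d)$ bits, so the construction takes polynomial time.

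*The circuit.* Add one unknown for each auxiliary input. For a gate with inputs $b_1,b_2$, add an output $b_3$, a slack bit $b_4$ and the equation

$$b_1+b_2+2b_3=2+b_4.$$

This equation can be satisfied exactly when $b_3=\operatorname{NAND}(b_1,b_2)$. Require the circuit's output to equal $1$. The values of $n$ in solutions now form $E_{\mathcal C}$.

*Aggregation.* We finish with the classical reduction to one equation. For each unknown $b_j$, add an unknown $\bar b_j$ and the equation $b_j+\bar b_j=1$. List all equations as $A_i^\top b=f_i$, with these new ones last. Choose an integer $\Lambda>\max_i(\|A_i\|_1+|f_i|)$, and set

$$c=\sum_i\Lambda^iA_i,\qquad c_0=\sum_i\Lambda^if_i.$$

Each residual $A_i^\top b-f_i$ is an integer of modulus below $\Lambda$. Hence $c^\top b=c_0$ holds exactly when all residuals vanish. Each unknown has coefficient $1$ in the last equation containing it, and coefficients of modulus at most $\Lambda-1$ in the earlier ones, so $c_j>0$.

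Let $p^\top b$ and $q^\top b$ be the binary expansions of $n$ and $Q$. The result is a square system with value set $E_{\mathcal C}$, length at most $2V(d)+4g$, and coefficients of polynomial bit length. ∎
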